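\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Ergodic liquidations with nonlinear impact and stationary flows]{Ergodic optimal liquidations in DeFi with nonlinear price impact and stationary liquidation flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

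\begin{abstract}
Cao and \v{S}i\v{s}ka studied the optimal long-term average reward $\gamma$ of a decentralised exchange that takes over distressed positions. They assumed linear price impacts, symmetric compound Poisson liquidations and frozen margins.
We allow a class of nonlinear impacts that includes a spread and the square-root law, stationary square-integrable liquidation flows that need not be Markov or symmetric, and margins marked to the current price.
Under a short-memory condition, a balance condition and restrictions on the terminal inventory, we prove that the finite-horizon and discounted values differ from $\gamma T$ and $\gamma/\beta$ by bounded amounts.
If the permanent impact is linear and the trading cost is convex, the finite-horizon difference converges at the rate $1/T$, which is optimal in this class. If the cost is also superlinear, there is a unique optimal stationary strategy.
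For linear impacts we find $\gamma$ in closed form, which corrects the earlier formula when position sizes are random.
For flows obeying a law of large numbers and odd permanent impact that is linear or sublinear, $\gamma$ is finite only if the balance condition holds.
\end{abstract}

\keywords{Ergodic control, Optimal execution, Nonlinear price impact, Stationary processes, Decentralised finance}

\maketitle

\section{Introduction}

When a trader on a decentralised derivatives exchange runs out of margin, the exchange may take over the position and the remaining collateral. It then has to trade the position away while further ones keep arriving. Cao and \v{S}i\v{s}ka~\cite{CS} cast this as an ergodic control problem and solved a linear-quadratic simplification of it.

The simplification leaves out several features of the market. Trades pay a spread and their impact is often concave. Collateral moves with the price. Long and short positions need not fail equally often, and failures come in cascades. The Riccati equations of~\cite{CS} do not survive nonlinear impact, and a general flow has no finite-dimensional Markov state. We therefore ask the following.

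{\em When does the unsimplified problem have a finite optimal average reward, and how accurately does this number describe the earnings over a long horizon?}

Our answer has four steps.
\begin{enumerate}[i)]
\item We reduce the problem to the minimisation of a stationary running cost.
\item We show that prescribing both endpoints of the inventory costs a bounded amount, whatever the horizon. This gives the ergodic constant with a bounded error.
\item For convex costs we obtain the next term of the expansion, and for quadratic costs an explicit solution.
\item We describe regimes in which the optimal average reward is infinite.
\end{enumerate}

\subsection{Existing literature}
The closest result is \cite[Theorem 2.1]{CS}, recalled below. With quadratic costs it is well understood that one should trade towards a discounted forecast, see G\^arleanu and Pedersen~\cite{GP} and Bank, Soner and Vo{\ss}~\cite{BSV}. The feedback in our linear case is of their type. Further work with linear impact covers stochastic inflows~\cite{NWZ}, long-horizon limits of discounted problems~\cite{CFX}, tracking of general targets~\cite{NV} and stationary trading filters~\cite{Sm}. For ergodic limits of general linear-quadratic problems see~\cite{BJ} and the references there.

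Power-law impact was studied by Almgren~\cite{Al} for a fixed position. Ergodic problems with such costs and Brownian noise appear in~\cite{GW,CHM}, and Ichihara~\cite{Ic} obtained large time asymptotics for Brownian problems with superlinear costs. For jump noise, Br\"andle and Chasseigne~\cite{BC} solve the ergodic Hamilton--Jacobi--Bellman (HJB) equation with a smooth, symmetric, compactly supported jump density, without treating the large time limit. Biswas and Topp~\cite{BT} consider the fractional Laplacian. These ergodic problems are all Markovian.

We use no HJB equation, and we borrow several ideas from other areas. Bounded deviation from a linear trend goes back to Leizarowitz~\cite{Le} in deterministic control. Stationary optimal programmes in convex discrete-time models belong to stochastic turnpike theory, see Evstigneev~\cite{Ev}. Cut-off arguments and the pairing of a subadditive with a superadditive quantity are familiar from homogenisation~\cite{DM,AS}. Our trigonometric cut-off is modelled on the IMS localisation formula~\cite{Si}, and our treatment of memory on Gordin's decomposition~\cite{Go}. The manipulation strategies are long-run versions of those of Huberman and Stanzl~\cite{HS}.

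\subsection{Ergodic formulation of the optimal liquidation problem}
Let $Z^+$ and $Z^-$ be the cumulative long and short volumes handed to the exchange, and let $Z=Z^+-Z^-$. The exchange sells at speed $\nu_t\in\R$, with temporary impact $f$ and permanent impact $g$. The mid-price, inventory and cash follow
\begin{align}
\mathrm dS_t&=-g(\nu_t)\dd t+\sigma\dd W_t, \label{eq:S}\\
\mathrm dQ_t&=-\nu_t\dd t+\mathrm dZ_t,\qquad Q_0=q, \label{eq:Q}\\
\mathrm dX_t&=(S_t-f(\nu_t))\nu_t\dd t+\sum_{\pm}(r_0^\pm S_0+r_1^\pm S_t)\dd Z^\pm_t, \label{eq:X}
\end{align}
with deterministic initial values and real constants $r_0^\pm,r_1^\pm$. Writing $r$ for the inverse leverage, we have three cases in mind:
\begin{itemize}
\item \emph{marked margin}, $r_0^\pm=0$ and $r_1^\pm=r$, the original model of~\cite{CS};
\item \emph{frozen margin}, $r_0^\pm=r$ and $r_1^\pm=0$, the model solved in~\cite{CS};
\item \emph{paid transfer}, $r_0^\pm=r$ and $r_1^\pm=\mp1$, where the margin is frozen and positions change hands at the mid-price.
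\end{itemize}
For a risk aversion $\phi>0$ put
\[
P_t=X_t+S_tQ_t-X_0-S_0q-\phi\int_0^tQ_s^2\dd s,\qquad R_T=R_T(q;\nu)=\E P_T .
\]
With the admissible classes defined in Section~\ref{sec:results}, the ergodic, finite-horizon and discounted values are
\begin{align}
\gamma(q)&=\sup_{\nu\in\cA}J(q;\nu),\qquad J(q;\nu)=\limsup_{T\to\infty}\frac{R_T}{T},\label{eq:erg}\\
v(0,q;T)&=\sup_{\nu\in\cA[0,T]}\big(R_T-\alpha\E Q_T^2\big),\label{eq:fin}\\
v_\beta(q)&=\sup_{\nu\in\cA}\,\limsup_{T\to\infty}\E\int_0^Te^{-\beta t}\dd P_t.\label{eq:disc}
\end{align}

In~\cite{CS} the flows $Z^\pm$ are compound Poisson, with rates $\lambda^\pm$ and sizes $\zeta^\pm$ of mean $\eta^\pm$. Three simplifications are made there: the margin is frozen, $\lambda^\pm=\lambda$ and $\eta^\pm=\eta$, and the impacts are $f(\nu)=k\nu$ and $g(\nu)=b\nu$. Their main theorem states that
\begin{equation}\label{eq:CS}
\gamma=\lim_{\beta\to0}\beta v_\beta(q)=\lim_{T\to\infty}\frac{v(0,q;T)}T=2r\lambda\eta S_0-\lambda\eta^2b-2\lambda\eta^2\sqrt{k\phi}.
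\end{equation}

\subsection{Our contribution}
Theorem~\ref{thm:main} replaces the three simplifications and the Poisson assumption by conditions (A1)--(A4) and (B) below. It also strengthens the two limits in~\eqref{eq:CS} to
\[
v(0,q;T)=\gamma T+O(1),\qquad v_\beta(q)=\gamma/\beta+O(1).
\]
Neither convexity nor the Markov property is needed. For convex trading costs and linear permanent impact, Theorem~\ref{thm:convex} gives $v(0,q;T)=\gamma T+u(q)+O(1/T)$. This covers the square-root temporary impact that was set aside in~\cite{CS}.

Theorem~\ref{thm:linear} computes $\gamma$ for linear impacts and all flows satisfying our conditions. In particular, it solves the symmetric marked-margin model, which was only simulated in~\cite{CS}. Proposition~\ref{prop:infinite} explains why (B) and a growth condition on $g$ are needed. Remark~\ref{rem:CS} records two corrections to~\eqref{eq:CS}, one of which accounts for our restrictions on the terminal inventory.

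\section{Results}\label{sec:results}

Let $(\Omega,\cF,\mathbb P)$ carry a group $(\theta_t)_{t\in\R}$ of measure-preserving maps and a filtration $\mathbb F=(\cF_t)_{t\in\R}$ satisfying the usual conditions, with $\cF_{t+s}=\theta_s^{-1}\cF_t$. We assume that $U_tY=Y\circ\theta_t$ is strongly continuous on $L^1$ and $L^2$, as it is for any measurable flow. A progressively measurable process is called \emph{stationary} if $Y_t=U_tY_0$ a.s.\ for each $t$. We write $\E_t=\E[\,\cdot\,|\cF_t]$ and $\|\cdot\|$ for the $L^2$ norm. The standing assumptions are as follows.

\begin{enumerate}
\item[(A1)] $W$ is an $\mathbb F$-Brownian motion, and $Z^\pm$ are nondecreasing c\`adl\`ag pure jump processes with $Z_1^\pm\in L^2$. Each $Y\in\{W,Z^+,Z^-\}$ is indexed by $\R$ and has $Y_0=0$. For $s\le t$ the increment $Y_t-Y_s$ is $\cF_t$-measurable and equals $U_sY_{t-s}$. The compensator of $Z^\pm$ is $m_t^\pm\dd t$, with $m^\pm$ stationary and square integrable.
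\item[(A2)] $f$ is nondecreasing with $f(0)=0$. For the trading cost $L(\nu)=\nu f(\nu)$, the function $\sqrt{1+L}$ is Lipschitz.
\item[(A3)] $g(\nu)=b\nu+g_0(\nu)$, where $b\ge0$, $g_0$ is continuous, and $g_0^2\le4\phi\vartheta L+C$ for some $\vartheta\in(0,1)$ and $C<\infty$.
\item[(A4)] The process $c_t=(r_1^++1)m_t^++(r_1^--1)m_t^-$, with mean $\bar c$, satisfies $\|\E_0c_t-\bar c\|\le C(1+t)^{-3}$ for $t\ge0$.
\end{enumerate}

Assumption (A2) holds for $f(\nu)=\sgn(\nu)(k_0+k|\nu|^\delta)$ with $k_0,k\ge0$ and $0<\delta\le1$. If $k>0$, then (A3) allows $g_0(\nu)=b_0\sgn(\nu)|\nu|^{\delta'}$ for any $b_0$ and $0<\delta'<(1+\delta)/2$. Thus both impacts may follow the square-root law.

The process $c$ measures how the income from liquidations responds to the price. With paid transfer $c\equiv0$, so (A4) is void and no mixing or ergodicity is required. By the \emph{Poisson case} we mean that $Z^\pm$ are independent compound Poisson processes and that the increments of $(Z^+,Z^-)$ after time $t$ are independent of $\cF_t$. Then $c$ is constant and (A4) holds. This is the setting of~\cite{CS}, with an independent history before time $0$ added.

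Let $\cA[0,T]$ consist of the progressively measurable $\nu$ such that
\begin{equation}\label{eq:adm}
\int_0^T|\nu_t|\dd t<\infty\ \text{ a.s.},\qquad \E\int_0^TL(\nu_t)\dd t<\infty,\qquad\sup_{t\le T}\E Q_t^2<\infty.
\end{equation}
For $f(\nu)=k\nu$ with $k>0$ this is the square-integrability condition of~\cite{CS}. Let $\cA$ consist of the controls that lie in every $\cA[0,T]$ and satisfy
\begin{equation}\label{eq:trans}
b\,\E Q_T^2=o(T)\qquad\text{as }T\to\infty.
\end{equation}

Finally, put $\mu_t=m_t^+-m_t^-$, $\bar\mu=\E\mu_0$, $\xi_t=b(\mu_t-c_t)$ and
\begin{gather*}
\Pi=S_0\Big(\bar c+\sum_\pm r_0^\pm\E m_0^\pm\Big),\qquad
\Sigma=\E\sum_{0<t\le1}(\Delta Z_t)^2,\\
K=\lim_{t\to\infty}\E\big[(c_t-\bar c)(\sigma W_t-bZ_t)\big].
\end{gather*}
The limit exists by Section~\ref{sec:red}.

\subsection{Existence of ergodic constant and optimal control}
The \emph{balance condition} is
\begin{equation}\tag{B}
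\bar c=0,\qquad\text{or else}\qquad g_0\equiv0\ \text{ and }\ b\bar\mu=0 .
\end{equation}
It holds for every flow if $g\equiv0$ or if the transfer is paid. When $\bar\mu=0$, it holds with frozen margin for every $g$, and with marked margin for $g(\nu)=b\nu$.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A4)} and \textup{(B)}, and let $\alpha\ge b/2$. Then for all $q\in\R$
\begin{equation}\label{eq:gamma}
\gamma(q)=\Pi+K-b\bar cq-\tfrac b2\Sigma-\rho,
\end{equation}
where $\rho\in\R$ is the minimal average cost of Proposition~\ref{prop:gap}, which does not depend on $q$, $S_0$ or $\sigma$. There are $C,\beta_0>0$ such that
\begin{equation}\label{eq:O1}
\big|v(0,q;T)-\gamma(q)T\big|+\Big|v_\beta(q)-\frac{\gamma(q)}\beta\Big|\le C(1+q^2)
\end{equation}
for all $q\in\R$, $T\ge1$ and $0<\beta\le\beta_0$. Moreover, for each $q$ some $\nu\in\cA$ satisfies $R_T(q;\nu)/T\to\gamma(q)$.
\end{theorem}

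The proof is completed in Section~\ref{sec:main}. In the Poisson case $K=0$, so $\gamma$ does not depend on the volatility, even with marked margin. This confirms the numerical observation in~\cite[Section 2.2]{CS}.

A \emph{stationary strategy} is a pair $(Q,\nu)$ of stationary processes with $\mathrm dQ_t=-\nu_t\dd t+\mathrm dZ_t$ and $\E[Q_0^2+|\nu_0|+L(\nu_0)]<\infty$. Its initial inventory is random.

\begin{theorem}\label{thm:convex}
In the setting of Theorem~\ref{thm:main}, suppose that $g_0\equiv0$ and $L$ is convex.
\begin{enumerate}[i)]
\item There are a function $u$ and a constant $C$ such that
\[
\big|v(0,q;T)-\gamma(q)T-u(q)\big|\le\frac{C(1+q^2)}T,\qquad q\in\R,\ T\ge1.
\]
The order $1/T$ cannot be improved under these assumptions.
\item If also $|f(\nu)|\to\infty$ as $|\nu|\to\infty$, then
\begin{equation}\label{eq:var}
\rho=\min\big\{\E[L(\nu_0)+\phi Q_0^2+\xi_0Q_0]:(Q,\nu)\text{ a stationary strategy}\big\},
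\end{equation}
and the minimiser $(Q^*,\nu^*)$ is unique. The control $\nu_t=\nu^*_t+(q-Q_0^*)1_{\{t\le1\}}$ belongs to $\cA$ and satisfies $|R_T-\gamma(q)T|\le C(1+q^2)$ for all $T\ge1$.
\item If the assumptions of \textup{ii)} hold in the Poisson case, the minimiser is a Markov control: there is a Borel function $\hat\nu$ with $\nu_t^*=\hat\nu(Q_t^*)$ a.s.\ for each $t$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:convex}.

\subsection{Closed-form solutions}
Let $f(\nu)=k\nu$ with $k>0$, and put $\varphi=\sqrt{\phi/k}$. Define the forecast $h$, in its c\`adl\`ag version, and the number $\Gamma$ by
\[
h_t=\E_t\int_t^\infty e^{-\varphi(s-t)}\Big(\varphi\mu_s+\frac{\xi_s}{2k}\Big)\dd s,\qquad\Gamma=\E\int_{(0,1]}h_t\dd Z_t.
\]
The next two statements are proved in Section~\ref{sec:linear}.

\begin{theorem}\label{thm:linear}
Assume \textup{(A1)} and \textup{(A4)}, and let $f(\nu)=k\nu$, $g(\nu)=b\nu$ and $b\bar c\bar\mu=0$. Then the feedback $\nu_t=\varphi Q_t+h_t$ is optimal in~\eqref{eq:erg}, and
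\[
\gamma(q)=\Pi+K-b\bar cq-\Big(\frac b2+\sqrt{k\phi}\Big)\Sigma+k\E h_0^2-2k\Gamma.
\]
\end{theorem}

\begin{corollary}\label{cor:poisson}
In the Poisson case of Theorem~\ref{thm:linear} we have $\bar\mu=\lambda^+\eta^+-\lambda^-\eta^-$, $\Sigma=\sum_\pm\lambda^\pm\E(\zeta^\pm)^2$ and
\begin{gather*}
\gamma(q)=\Pi-b\bar cq+\frac{b^2(\bar c-\bar\mu)^2}{4\phi}-k\bar\mu^2-\Big(\frac b2+\sqrt{k\phi}\Big)\Sigma,\\
\nu_t=\bar\mu+\varphi\Big(Q_t-\frac{b(\bar c-\bar\mu)}{2\phi}\Big).
\end{gather*}
\end{corollary}

For symmetric flows and marked margin, $\bar c=2r\lambda\eta$. The exchange then steers towards the long position $br\lambda\eta/\phi$, and $\gamma$ depends on the initial state through $S_0-bq$.

\begin{remark}\label{rem:CS}
Under the three simplifications of~\cite{CS}, the corollary gives
\begin{equation}\label{eq:corrected}
\gamma=2r\lambda\eta S_0-\Big(\frac b2+\sqrt{k\phi}\Big)\lambda\big(\E(\zeta^+)^2+\E(\zeta^-)^2\big).
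\end{equation}
This agrees with~\eqref{eq:CS} only for deterministic sizes. The reason is that the jump operator applied to $q^2$ produces second moments, where~\cite{CS} has $\eta^2$.

Condition~\eqref{eq:trans} is not imposed in~\cite{CS}. If $b^2<4k\phi$ we do not need it either, because (A3) also holds with zero linear part and $g_0=g$. With that splitting~\eqref{eq:trans} is void and Theorem~\ref{thm:main} applies for all $\alpha\ge0$. The constant is still~\eqref{eq:corrected}, since $v(0,q;T)$ does not depend on the splitting.

If $b^2\ge4k\phi$, some restriction is necessary. The feedback $\nu=-bQ/(2k)$ has running reward $2r\lambda\eta S_0+(b^2/(4k)-\phi)Q^2$, which exceeds both~\eqref{eq:CS} and~\eqref{eq:corrected}.
\end{remark}

To see the effect of cascades, take linear impacts and frozen margin. Let $Z^\pm$ be independent copies of a stationary marked Hawkes flow (cf.~\cite{HO}), independent of $W$. The sizes are i.i.d.\ and square integrable with mean $\eta$, and they arrive at rate $m^\pm_{t-}/\eta$, where
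\[
m_t^\pm=m_*+a\int_{(-\infty,t]}e^{-\omega(t-s)}\dd Z_s^\pm,\qquad m_*>0,\quad0\le a<\omega.
\]
Let $\lambda$ be the mean arrival rate and $\varkappa=\omega-a$. Then $c=\mu$, $\xi=0$, $\Sigma=2\lambda\E\zeta^2$ and $\mathrm d\mu_t=-\varkappa\mu_t\dd t+a(\mathrm dZ_t-\mu_t\dd t)$. Hence (A4) and (B) hold, and
\[
\E\mu_0^2=\frac{a^2\Sigma}{2\varkappa},\quad h_t=\frac{\varphi\mu_t}{\varphi+\varkappa},\quad\Gamma=\frac{\varphi(\E\mu_0^2+a\Sigma)}{\varphi+\varkappa},\quad K=-\frac{b(\E\mu_0^2+a\Sigma)}\varkappa .
\]
Theorem~\ref{thm:linear} gives
\[
\gamma=2r\lambda\eta S_0-\frac b2\Sigma\,\frac{\omega^2}{\varkappa^2}-\sqrt{k\phi}\,\Sigma\,\frac{(\varphi+\omega)^2+a^2\varphi/(2\varkappa)}{(\varphi+\varkappa)^2}.
\]
Take $\phi/k=0.1$ as in~\cite{CS}, with $\omega=1$ and $a=0.8$. The two cost terms are then $25$ and about $8.4$ times those of a Poisson flow with the same rate and sizes.

\subsection{Infinite average rewards}

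\begin{prop}\label{prop:infinite}
Assume \textup{(A1)}, \textup{(A2)} and \textup{(A4)}, and in \textup{i)} and \textup{ii)} also \textup{(A3)}.
\begin{enumerate}[i)]
\item If $g_0\equiv0$, then $\gamma=-\infty$ when $b\bar c\bar\mu>0$, and $\gamma=+\infty$ when $b\bar c\bar\mu<0$.
\item Let $\bar c\ne0$, let $Z_T/T\to\bar\mu$ in $L^2$, and let $g$ be odd and not linear. If $\bar\mu=0$, or if $g(\nu)/\nu\to0$ as $|\nu|\to\infty$, then $\gamma=+\infty$.
\item Let $c\equiv0$, $f(\nu)=k\sgn(\nu)|\nu|^\delta$ and $g(\nu)=b_0\sgn(\nu)|\nu|^{\delta'}$, where $k,b_0,\delta>0$ and $(1+\delta)/2<\delta'<1$. Then $J(q;\cdot)$ is unbounded above on the controls with $\sup_t\E[\nu_t^2+Q_t^2]<\infty$.
\end{enumerate}
\end{prop}

The proof is in Section~\ref{sec:infinite}. Suppose that (A1)--(A4) and the law of large numbers in ii) hold, and that either $g(\nu)=b\nu$ or $g=g_0$ is odd and sublinear. Then $\gamma$ is finite \emph{if and only if} (B) holds. Part iii) shows that the exponent $(1+\delta)/2$ allowed by (A3) is the true threshold.

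\section{Parameter calibration}
Two changes to the procedure of~\cite[Section 3]{CS} are needed. First, $\Sigma$ should be estimated directly. The sum of the squared jumps of $Z$ over a time window, divided by the length of the window, is unbiased for it. Second, the execution prices read from the order book no longer have to be fitted by a straight line, since any curve satisfying (A2) can be used.

For a nonlinear fit, $\gamma$ can be approximated by finite-horizon values. Under the assumptions of Theorem~\ref{thm:convex},
\[
\gamma(q)=\frac{v(0,q;2T)-v(0,q;T)}T+O(T^{-2}).
\]

\section{Conclusion}
Under (A1)--(A4) and (B), the ergodic, discounted and finite-horizon liquidation problems share one average reward, and it predicts the latter two values up to a bounded error. Linear impact and Poisson arrivals are needed only for explicit formulae.

Some questions remain. We have no closed form for $\rho$ under square-root impact, and the feedback $\hat\nu$ is determined only almost everywhere with respect to the law of $Q_0^*$. We do not treat temporary impact of superlinear growth, nor the critical exponent $\delta'=(1+\delta)/2$ beyond the range covered by (A3).

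\section{Proofs}
We assume (A1)--(A4) unless stated otherwise. The constant $C$ may change from line to line. It depends on the model and on $\alpha$, but not on $q$, $T$, $\beta$ or the control.

\subsection{Dimension reduction}\label{sec:red}
By (A4), the process $\chi_t=\int_t^\infty(\E_tc_s-\bar c)\dd s$ is stationary and square integrable. For $t\le T$ it satisfies
\begin{equation}\label{eq:chi}
\int_t^T\E_tc_s\dd s=\bar c(T-t)+\chi_t-\E_t\chi_T,\qquad\|\E_t\chi_T\|\le C(1+T-t)^{-2}.
\end{equation}

Put $H=\sigma W-bZ$ and $K(t)=\E[(c_t-\bar c)H_t]=-\E[(c_0-\bar c)H_{-t}]$. For $0\le t\le t'\le t+1$, the increment $H_{-t}-H_{-t'}$ is $\cF_{-t}$-measurable and bounded in $L^2$. Thus $|K(t')-K(t)|\le C(1+t)^{-3}$. It follows that $K$ exists and $|K(t)-K|\le C(1+t)^{-2}$. The function $\kappa(T)=\int_0^T(K(t)-K)\dd t$ therefore has a finite limit, and
\begin{equation}\label{eq:kappa}
|\kappa(T)-\kappa(\infty)|\le C(1+T)^{-1}.
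\end{equation}

Define $\gamma_0=\Pi+K-b\bar cq-\frac b2\Sigma$ and the running cost
\[
\ell_t(x,\nu)=L(\nu)+\phi x^2+\xi_tx+(x+\chi_t)g_0(\nu).
\]

\begin{lemma}\label{lem:red}
For every $\nu\in\cA[0,T]$,
\begin{equation}\label{eq:red}
R_T=\gamma_0T-\E\int_0^T\ell_t(Q_t,\nu_t)\dd t+\frac b2(\E Q_T^2-q^2)+\kappa(T)+B_T-G_T,
\end{equation}
where
\[
B_T=\E\int_0^Tg_0(\nu_t)\,\E_t\chi_T\dd t,\qquad G_T=\bar c\int_0^T(T-t)\big(b\bar\mu+\E g_0(\nu_t)\big)\dd t.
\]
Under \textup{(B)} we have $G_T=0$.
\end{lemma}

\begin{proof}
Equations~\eqref{eq:S} and~\eqref{eq:Q} give
\begin{align}
S_t-S_0&=H_t+b(Q_t-q)-\int_0^tg_0(\nu_s)\dd s,\label{eq:Sid}\\
Q_T^2-q^2&=-2\int_0^T\nu_tQ_t\dd t+2\int_{(0,T]}Q_{t-}\dd Z_t+\sum_{0<t\le T}(\Delta Z_t)^2.\label{eq:Qid}
\end{align}
By~\eqref{eq:adm}, (A3) and~\eqref{eq:Sid}, both $Q$ and $S$ are bounded in $L^2$ on $[0,T]$. So $\int Q\dd W$ is a martingale, and integrals of the predictable processes $Q_-$ and $S$ against $Z^\pm$ may be compensated. By~\eqref{eq:Qid}, the random variable $\int_0^T\nu_tQ_t\dd t$ is integrable and
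\begin{equation}\label{eq:nuQ}
\E\int_0^T\nu_tQ_t\dd t=\tfrac12(q^2-\E Q_T^2)+\E\int_0^T\mu_tQ_t\dd t+\tfrac12\Sigma T.
\end{equation}

The product rule yields
\[
\mathrm dP_t=-\big(L(\nu_t)+g(\nu_t)Q_t+\phi Q_t^2\big)\dd t+\sigma Q_t\dd W_t+\sum_\pm\big(r_0^\pm S_0+(r_1^\pm\pm1)S_t\big)\dd Z_t^\pm.
\]
Hence $\sup_{t\le T}\E|P_t|<\infty$ and
\begin{equation}\label{eq:raw}
R_T=\Pi T-\E\int_0^T\big(L(\nu_t)+g(\nu_t)Q_t+\phi Q_t^2\big)\dd t+\E\int_0^Tc_t(S_t-S_0)\dd t.
\end{equation}
Insert~\eqref{eq:Sid} and~\eqref{eq:nuQ}, and use $\E[c_tH_t]=K(t)-b\bar c\bar\mu t$. By Fubini's theorem and~\eqref{eq:chi}, the remaining double integral is
\[
\E\int_0^Tc_t\int_0^tg_0(\nu_s)\dd s\dd t=\E\int_0^Tg_0(\nu_t)\big(\bar c(T-t)+\chi_t-\E_t\chi_T\big)\dd t.
\]
Collecting terms gives~\eqref{eq:red}.
\end{proof}

\subsection{Finite-time-horizon control problem}\label{sec:finite}
A \emph{path} on a compact interval $I\subset\R$ is an adapted process with $\mathrm dQ_t=-\nu_t\dd t+\mathrm dZ_t$ on $I$, where the \emph{speed} $\nu$ is progressively measurable and~\eqref{eq:adm} holds on $I$. The initial value may be random. The cost and the energy of a path are
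\[
\cC_I(Q)=\E\int_I\ell_t(Q_t,\nu_t)\dd t,\qquad\cE_I(Q)=\E\int_I\big(1+L(\nu_t)+Q_t^2\big)\dd t.
\]
The shifted process $t\mapsto U_sQ_{t-s}$ is a path on $I+s$ with the same cost. Paths on adjacent intervals can be concatenated if they agree at the common endpoint.

By (A3),
\[
|xg_0(\nu)|\le\sqrt\vartheta\,\phi x^2+\frac{g_0(\nu)^2}{4\phi\sqrt\vartheta}\le\sqrt\vartheta\,\big(\phi x^2+L(\nu)\big)+C.
\]
Applying Young's inequality to $\xi_tx$ and $\chi_tg_0(\nu)$ as well, we find $\varepsilon_0>0$ such that
\begin{equation}\label{eq:coer}
\varepsilon_0\cE_I(Q)-C|I|\le\cC_I(Q)\le C\cE_I(Q).
\end{equation}

Let $Q,\tilde Q$ be paths on $I$ and let $\psi:I\to[0,1]$ be deterministic and $C^1$. Then
\begin{equation}\label{eq:glue}
Q^\psi=(1-\psi)Q+\psi\tilde Q\quad\text{has speed}\quad\nu^\psi=(1-\psi)\nu+\psi\tilde\nu-\psi'(\tilde Q-Q).
\end{equation}
The function $L$ is nonnegative and monotone on each half-line, so $L((1-\psi)\nu+\psi\tilde\nu)\le L(\nu)+L(\tilde\nu)$. If $\Lambda>0$ is a Lipschitz constant of $\sqrt{1+L}$, then for every $\varepsilon>0$
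\begin{equation}\label{eq:Lpert}
L(y+z)\le L(y)+\varepsilon(1+L(y))+\Lambda^2(1+\varepsilon^{-1})z^2.
\end{equation}
Thus $Q^\psi$ is a path, and
\begin{equation}\label{eq:glueE}
\cE_I(Q^\psi)\le C\big(\cE_I(Q)+\cE_I(\tilde Q)\big)\qquad\text{if }|\psi'|\le1.
\end{equation}

As a reference we use $Q^\circ_t=\int_{(-\infty,t]}e^{-(t-s)}\dd Z_s$. It is stationary, and square integrable by Minkowski's inequality. Its speed is $Q^\circ$ itself. Since $L(\nu)\le C(1+\nu^2)$, it is a path with $\cE_I(Q^\circ)\le C|I|$. Call a path on $[0,T]$ \emph{pinned} if it agrees with $Q^\circ$ at times $0$ and $T$. Let $\underline V(T)$ be the infimum of $\cC_{[0,T]}$ over all paths, and $\overline V(T)$ the infimum over pinned paths.

\begin{prop}\label{prop:gap}
There are $\rho\in\R$ and $C_0<\infty$ such that for all $T>0$
\[
\rho T-C_0\le\underline V(T)\le\rho T\le\overline V(T)\le\rho T+C_0.
\]
\end{prop}

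\begin{proof}
We first show that $\overline V\le\underline V+C_0$. For $T<1$ this follows from~\eqref{eq:coer}, since $Q^\circ$ is pinned. Let $T\ge1$, let $Q$ be any path, and divide $[0,T]$ into intervals with lengths in $[1,2]$. Call such an interval $I$ \emph{cheap} if $\cC_I(Q)\le\cC_I(Q^\circ)$. By~\eqref{eq:coer}, we have $\cC_I(Q)\ge-C$ on every interval and $\cE_I(Q)\le C$ on every cheap one.

If at most one interval is cheap, then $\cC_{[0,T]}(Q^\circ)\le\cC_{[0,T]}(Q)+C$. Otherwise let $I_1$ and $I_2$ be the first and the last cheap interval. Build a pinned path that equals $Q^\circ$ before $I_1$ and after $I_2$, equals $Q$ between them, and is given on $I_1$ and $I_2$ by~\eqref{eq:glue} with affine $\psi$. The intervals before $I_1$ and after $I_2$ are not cheap, so the cost there has decreased. On $I_1$ and $I_2$ the new cost is at most $C$, by~\eqref{eq:glueE} and~\eqref{eq:coer}. In both cases $\overline V(T)\le\cC_{[0,T]}(Q)+C_0$, as required.

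By shifting and concatenating, $\overline V$ is subadditive. By shifting and restricting, $\underline V$ is superadditive. Both are bounded in absolute value by $CT$. Fekete's lemma gives $\overline V(T)/T\to\rho:=\inf_T\overline V(T)/T\in\R$. By the first part $\underline V(T)/T\to\rho$ as well, so $\underline V(T)\le\lim_j\underline V(jT)/j=\rho T$. The outer inequalities now follow from $\overline V\le\underline V+C_0$.
\end{proof}

Define the \emph{excess} $\cD_I(Q)=\cC_I(Q)-\rho|I|$, and write $\cD_T=\cD_{[0,T]}(Q)$. The excess is additive in $I$ and at least $-C_0$. Removing the two outer pieces of $I$ and using~\eqref{eq:coer}, we obtain for every subinterval $I'\subset I$
\begin{equation}\label{eq:local}
\cD_{I'}(Q)\le\cD_I(Q)+2C_0,\qquad\cE_{I'}(Q)\le C\big(1+|I'|+\cD_I(Q)^+\big).
\end{equation}
Split the integral defining $B_T$ over the intervals $[T-j-1,T-j]\cap[0,T]$. The Cauchy--Schwarz inequality, (A3), \eqref{eq:chi} and~\eqref{eq:local} give
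\[
|B_T|\le C\sqrt{1+\cD_T^+}\,\sum_{j\ge0}(1+j)^{-2}\le\tfrac12\cD_T+C.
\]
Put $\hat\gamma=\gamma_0-\rho$. Lemma~\ref{lem:red} now shows that every $\nu\in\cA[0,T]$ satisfies
\begin{equation}\label{eq:key}
-\tfrac32\cD_T-C\le R_T+G_T-\hat\gamma T-\tfrac b2(\E Q_T^2-q^2)\le-\tfrac12\cD_T+C.
\end{equation}

Next we construct controls with small excess. For each real $n\ge1$ fix a pinned path $Q^{(n)}$ on $[0,n]$ with excess at most $C_0+1$. Given lengths $n_1,n_2,\ldots\ge1$, concatenate the shifts of the paths $Q^{(n_i)}$, and add $(1-t)^+(q-Q_0^\circ)$ so that the inventory starts at $q$. We call the resulting speed a \emph{block control}. By~\eqref{eq:local} and~\eqref{eq:Lpert}, its energy on $[0,1]$ is at most $C(1+q^2)$. By~\eqref{eq:local}, the excess of $Q^{(n)}$ on any subinterval is at most $3C_0+1$. Therefore
\begin{equation}\label{eq:block}
\cD_T\le C\big(1+q^2+j(T)\big),\qquad T>0,
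\end{equation}
where $j(T)$ is the number of blocks that begin before $T$.

\begin{prop}\label{prop:fin}
If \textup{(B)} holds and $\alpha\ge b/2$, then $|v(0,q;T)-\hat\gamma T|\le C(1+q^2)$ for $T\ge1$.
\end{prop}

\begin{proof}
The upper bound follows from~\eqref{eq:key}, $\cD_T\ge-C_0$ and $\alpha\ge b/2$. For the lower bound take a block control with $n_1=T$. Then $Q_T=Q_T^\circ$, so $\E Q_T^2\le C$, and we conclude from~\eqref{eq:key} and~\eqref{eq:block}.
\end{proof}

\subsection{Discounted infinite-time-horizon control problem}

\begin{prop}\label{prop:disc}
If \textup{(B)} holds, there is $\beta_0>0$ such that $|v_\beta(q)-\hat\gamma/\beta|\le C(1+q^2)$ for $0<\beta\le\beta_0$.
\end{prop}

\begin{proof}
Let $\beta\le1$. For a function $y$ of time put
\[
\langle y\rangle_T=e^{-\beta T}y(T)+\int_0^T\beta e^{-\beta t}y(t)\dd t.
\]
This is an average with respect to a probability measure, and $\langle t\rangle_T\uparrow1/\beta$ as $T\to\infty$. Integration by parts gives $\E\int_0^Te^{-\beta t}\dd P_t=\langle R\rangle_T$.

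For the lower bound take the block control with all lengths equal to $1/\beta$. Its inventory is bounded in $L^2$, so it lies in $\cA$. Since $j(t)\le1+\beta t$, the estimates~\eqref{eq:key} and~\eqref{eq:block} give $R_t\ge\hat\gamma t-C(1+q^2+\beta t)$. Averaging yields $v_\beta(q)\ge\hat\gamma/\beta-C(1+q^2)$.

For the upper bound take $\nu\in\cA$ and put $A(t)=\int_0^t\E Q_s^2\dd s$. By~\eqref{eq:local}, $A(t)\le C_1(1+t+\cD_t^+)$ for a constant $C_1$. Integrating by parts,
\[
\langle\E Q^2\rangle_T=e^{-\beta T}\E Q_T^2+\beta\langle A\rangle_T\le e^{-\beta T}\E Q_T^2+2C_1+C_1\beta\langle\cD^+\rangle_T.
\]
If $bC_1\beta\le1$, averaging the upper bound in~\eqref{eq:key} gives
\[
\langle R\rangle_T\le\hat\gamma\langle t\rangle_T+\tfrac b2e^{-\beta T}\E Q_T^2+\tfrac12\langle\cD^+-\cD\rangle_T+C.
\]
The third term is at most $C_0/2$, and the second tends to zero by~\eqref{eq:trans}. Let $T\to\infty$.
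\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
In view of Propositions~\ref{prop:fin} and~\ref{prop:disc}, it remains to show that $\gamma(q)=\hat\gamma$ and that this value is attained. By~\eqref{eq:key} and~\eqref{eq:trans}, $J(q;\nu)\le\hat\gamma$ for all $\nu\in\cA$.

Consider a block control that uses $Q^{(1)}$ finitely many times, then $Q^{(2)}$ finitely many times, and so on. Choose the numbers of repetitions so that, for $n\ge2$, the block $Q^{(n)}$ is first used after time $n\sup_t\E(Q_t^{(n)})^2$. Then $\E Q_T^2\le T/n$ while $Q^{(n)}$ is in use, so~\eqref{eq:trans} holds. The block lengths tend to infinity, so $j(T)=o(T)$. Now~\eqref{eq:key} and~\eqref{eq:block} give $R_T/T\to\hat\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}\label{sec:convex}
Here $\ell_t(x,\nu)=L(\nu)+\phi x^2+\xi_tx$ and $B_T=G_T=0$. The main point is that a slow transition between two paths is almost free, because the convexity of the inventory penalty pays for the extra trading.

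\begin{lemma}\label{lem:slow}
There is $n_0$ with the following property. Let $I=[s,s+n]$ with $n\ge n_0$, and let $\psi(t)=\sin^2\frac{\pi(t-s)}{2n}$. For any paths $Q,\tilde Q$ on $I$,
\[
\cC_I(Q^\psi)\le\E\int_I\big[(1-\psi)\ell_t(Q_t,\nu_t)+\psi\,\ell_t(\tilde Q_t,\tilde\nu_t)\big]\dd t+\frac C{n^2}\big(\cE_I(Q)+\cE_I(\tilde Q)\big).
\]
\end{lemma}

\begin{proof}
We have $(\psi')^2=\pi^2n^{-2}\psi(1-\psi)$. Put $\varepsilon=2\Lambda^2\pi^2/(\phi n^2)$, and choose $n_0$ so that $\varepsilon\le1$. Then $\Lambda^2(1+\varepsilon^{-1})(\psi')^2\le\phi\psi(1-\psi)$. By~\eqref{eq:glue}, \eqref{eq:Lpert} and the convexity of $L$,
\[
L(\nu^\psi)\le(1-\psi)L(\nu)+\psi L(\tilde\nu)+\varepsilon\big(1+L(\nu)+L(\tilde\nu)\big)+\phi\psi(1-\psi)(\tilde Q-Q)^2.
\]
On the other hand,
\[
\phi(Q^\psi)^2=(1-\psi)\phi Q^2+\psi\phi\tilde Q^2-\phi\psi(1-\psi)(\tilde Q-Q)^2.
\]
Add these two lines and the linear term $\xi Q^\psi$, and integrate.
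\end{proof}

\begin{proof}[Proof of i)]
Let $D(T)$ be the infimum of $\cD_T+(\alpha-\frac b2)\E Q_T^2$ over paths on $[0,T]$ starting at $q$. By shifting, any other interval of length $T$ gives the same infimum. Lemma~\ref{lem:red} yields
\begin{equation}\label{eq:vD}
v(0,q;T)=\gamma(q)T+\kappa(T)-\tfrac b2q^2-D(T).
\end{equation}
In particular $|D(T)|\le C(1+q^2)$ for $T\ge1$, by Theorem~\ref{thm:main}.

Fix $T'\ge T\ge\max(n_0,1)$ and $s>0$. Take paths starting at $q$ on the intervals $[0,T]$ and $[T-T',T+s]$, within $\varepsilon\le1$ of the infima $D(T)$ and $D(T'+s)$. Their excesses are at most $C(1+q^2)$. By~\eqref{eq:local}, their energies on $[0,T]$ are at most $C(T+q^2)$.

Apply Lemma~\ref{lem:slow} on $[0,T]$ twice, passing from each path to the other. This produces paths starting at $q$ on $[0,T+s]$ and on $[T-T',T]$. The two terminal inventories have been exchanged, and the sum of the costs has grown by at most $C(1+q^2)/T$. Letting $\varepsilon\to0$,
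\[
D(T+s)+D(T')\le D(T)+D(T'+s)+C(1+q^2)/T.
\]
Starting instead from the intervals $[0,T+s]$ and $[T-T',T]$ gives the same inequality with the two sums interchanged. Hence
\[
\big|D(T+s)-D(T)-\big(D(T'+s)-D(T')\big)\big|\le C(1+q^2)/T.
\]
Average this over $T'=T+js$ for $j=0,\dots,N-1$. The differences $D(T'+s)-D(T')$ telescope and $D$ is bounded, so their average vanishes as $N\to\infty$. We obtain
\[
|D(T+s)-D(T)|\le C(1+q^2)/T\qquad\text{for all }s>0.
\]
Thus $D(\infty)$ exists and $|D(T)-D(\infty)|\le C(1+q^2)/T$. For $1\le T\le n_0$ this also holds, after enlarging $C$. By~\eqref{eq:kappa} and~\eqref{eq:vD}, the expansion follows with $u(q)=\kappa(\infty)-\frac b2q^2-D(\infty)$.

To see that the order is optimal, take $Z^\pm=0$, $g=0$, $f=\sgn$, $\alpha=0$ and $q>0$. A trajectory with $\min_t|Q_t|=y$ costs at least $q-y+\phi Ty^2$. This bound is approached by selling down to $y$ quickly and then stopping. Hence $v(0,q;T)=-q+1/(4\phi T)$ for $T\ge1/(2\phi q)$.
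\end{proof}

\begin{proof}[Proof of ii)]
Let $\mathcal S$ be the closed affine set of pairs $(Y,y)\in L^2(\cF_0)\times L^1(\cF_0)$ with
\[
U_tY-Y=Z_t-\int_0^tU_sy\dd s\qquad\text{for all }t\ge0.
\]
Put $\mathcal I(Y,y)=\E\ell_0(Y,y)$. The process $t\mapsto U_ty$ is adapted and $L^1$-continuous, so it has a progressively measurable version. Stationary strategies therefore correspond to the points of $\mathcal S$ with $\mathcal I<\infty$. Such a strategy costs $T\mathcal I(Y,y)$ on $[0,T]$, so $\mathcal I\ge\rho$ on $\mathcal S$ by Proposition~\ref{prop:gap}.

For the converse let $\nu^{(n)}$ be the speed of the pinned path $Q^{(n)}$. It is integrable because $L$ is superlinear. Define the Bochner integral
\[
(Y_n,y_n)=\frac1n\int_0^n\big(U_{-s}Q_s^{(n)},U_{-s}\nu_s^{(n)}\big)\dd s\in L^2(\cF_0)\times L^1(\cF_0).
\]
Let $F=Q^{(n)}-Q^\circ$ on $[0,n]$ and $F=0$ elsewhere. Since $Q^{(n)}$ is pinned, $F$ is absolutely continuous on $\R$. A change of variables gives
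\[
U_tY_n=Q_t^\circ+\frac1n\int_\R U_{-s}F_{s+t}\dd s,\qquad U_ty_n=Q_t^\circ-\frac1n\int_\R U_{-s}F'_{s+t}\dd s.
\]
Together with $\mathrm dQ^\circ_t=-Q^\circ_t\dd t+\mathrm dZ_t$ and Fubini's theorem, this shows that $(Y_n,y_n)\in\mathcal S$. By Jensen's inequality,
\[
\mathcal I(Y_n,y_n)\le\frac1n\cC_{[0,n]}(Q^{(n)})\le\rho+\frac{C_0+1}n.
\]

In particular $\E[Y_n^2+L(y_n)]$ is bounded, so $(y_n)$ is uniformly integrable. By the Dunford--Pettis theorem, a subsequence of $(Y_n,y_n)$ converges weakly in $L^2\times L^1$, and the limit lies in $\mathcal S$. The functional $\mathcal I$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous, and the limit has $\mathcal I=\rho$. This proves~\eqref{eq:var}. Strict convexity in $Y$ makes $Y$ unique, and $Y$ determines $y=\lim_{t\downarrow0}(Y+Z_t-U_tY)/t$.

The control in the statement has inventory $Q_t^*+(1-t)^+(q-Q_0^*)$, which is bounded in $L^2$. Its excess vanishes on $[1,T]$, and its energy on $[0,1]$ is at most $C(1+q^2)$. The last claim follows from~\eqref{eq:key}.
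\end{proof}

\begin{proof}[Proof of iii)]
Let $\mathcal G_t=\sigma(Q_0^*,Z_s:0\le s\le t)$ and $\mathcal G=\bigvee_t\mathcal G_t$. The increments of $Z$ after $t$ are independent of $\cF_t$. Hence $\E[Y|\mathcal G]=\E[Y|\mathcal G_t]$ for every $Y\in L^1(\cF_t)$. It follows that $\tilde Q_t=\E[Q_t^*|\mathcal G]$ has a version that is a path, with $\tilde Q_0=Q_0^*$ and speed $\tilde\nu_t=\E[\nu_t^*|\mathcal G]$. As $\xi$ is constant, Jensen's inequality gives
\[
\E\ell_t(\tilde Q_t,\tilde\nu_t)\le\rho-\phi\|Q_t^*-\tilde Q_t\|^2,\qquad\cE_I(\tilde Q)\le\cE_I(Q^*)\le C|I|.
\]

Follow $\tilde Q$ on $[0,n]$, and return to $Q^*$ on $[n,2n]$ as in Lemma~\ref{lem:slow}. The resulting path has excess
\[
\cD_{2n}\le-\phi\int_0^n\|Q_t^*-\tilde Q_t\|^2\dd t+\frac Cn.
\]
It agrees with the stationary process $Q^*$ at both ends, so $j$ of its shifts can be concatenated. This gives $j\cD_{2n}\ge-C_0$ for all $j$, and hence $\cD_{2n}\ge0$. Letting $n\to\infty$ and using $L^2$-continuity, we conclude that $Q_t^*=\tilde Q_t$ a.s.\ for every $t\ge0$.

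Consequently $t^{-1}\int_0^t\nu_s^*\dd s$ is a.s.\ a measurable function of $Q_0^*$ and $Z|_{[0,t]}$. On the event that $Z$ has no jump in $[0,t]$, it equals $\hat\nu_t(Q_0^*)$ for some Borel function $\hat\nu_t$. As $t\downarrow0$, the probability of this event tends to one and the average tends to $\nu_0^*$ in $L^1$. So $\hat\nu_t(Q_0^*)\to\nu_0^*$ in probability, and $\nu_0^*=\hat\nu(Q_0^*)$ for a Borel function $\hat\nu$. Applying $U_t$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear} and Corollary~\ref{cor:poisson}}\label{sec:linear}
Put $y_t=\varphi\mu_t+\xi_t/(2k)$. The process $h$ is stationary, and $e^{-\varphi t}h_t+\int_0^te^{-\varphi s}y_s\dd s$ is a square-integrable martingale. Hence $\mathrm dh_t=(\varphi h_t-y_t)\dd t+\mathrm dM_t$, where $M$ is a martingale that is square integrable on bounded intervals.

Let $(Q,\nu)$ be a stationary strategy. Here $\nu_0\in L^2$, so the suprema of $|Q|$ and $|h|$ over $[0,1]$ both lie in $L^2$. By the Burkholder--Davis--Gundy inequality, $\int Q_-\dd M$ is a martingale. Since $Q$ has finite variation, $\mathrm d(hQ)=Q_-\dd h+h\dd Q$. Take expectations of the increments of $Q^2$ and $hQ$ over $[0,1]$. Stationarity gives
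\[
0=\Sigma+2\E[(\mu_0-\nu_0)Q_0],\qquad0=\Gamma+\E[(\varphi h_0-y_0)Q_0-h_0\nu_0].
\]
Add $k\varphi$ times the first identity and $2k$ times the second to the cost. As $\phi=k\varphi^2$, we get
\[
\E[k\nu_0^2+\phi Q_0^2+\xi_0Q_0]=k\E(\nu_0-\varphi Q_0-h_0)^2+k\varphi\Sigma+2k\Gamma-k\E h_0^2.
\]
The square vanishes for the stationary strategy $Q_t^*=\int_{(-\infty,t]}e^{-\varphi(t-s)}(\mathrm dZ_s-h_s\dd s)$. By~\eqref{eq:var}, $\rho=\sqrt{k\phi}\,\Sigma+2k\Gamma-k\E h_0^2$, and~\eqref{eq:gamma} gives the formula for $\gamma$.

Started from $q$, the feedback $\nu=\varphi Q+h$ has inventory $Q_t^*+e^{-\varphi t}(q-Q_0^*)$. This is bounded in $L^2$, and its expected running cost tends to $\rho$ exponentially fast. By Lemma~\ref{lem:red} the feedback is optimal.

In the Poisson case $K=0$, the forecast is the constant $h=\bar\mu+b(\bar\mu-\bar c)/(2k\varphi)$, and $\Gamma=h\bar\mu$. Therefore
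\[
kh^2-2k\Gamma=k(h-\bar\mu)^2-k\bar\mu^2=\frac{b^2(\bar c-\bar\mu)^2}{4\phi}-k\bar\mu^2,
\]
which proves the corollary. \qed

\subsection{Proof of Proposition~\ref{prop:infinite}}\label{sec:infinite}

\begin{proof}[Proof of i)]
Here $G_T=b\bar c\bar\mu T^2/2$. By~\eqref{eq:key} and~\eqref{eq:trans}, $R_T+G_T\le\hat\gamma T+o(T)$ for all $\nu\in\cA$. For the block control with unit lengths, $R_T+G_T=O(T)$. Both claims follow.
\end{proof}

\begin{proof}[Proof of ii)]
We first find a $1$-periodic two-valued function $w$ with
\begin{equation}\label{eq:w}
\int_0^1w(t)\dd t=\bar\mu,\qquad\bar c\int_0^1g(w(t))\dd t<0.
\end{equation}
If $\bar\mu=0$, choose $x,y>0$ with $g(x)/x\ne g(y)/y$. Let $w=x$ on a fraction $y/(x+y)$ of the period and $w=-y$ on the rest. Then $g(w)$ has nonzero mean, so either $w$ or $-w$ satisfies~\eqref{eq:w}. If $g$ is sublinear, oddness and continuity provide $x\ne\bar\mu$ with $\bar cg(x)<0$. Let $w=x+(\bar\mu-x)/p$ on a fraction $p$ of the period and $w=x$ on the rest. The mean of $g(w)$ tends to $g(x)$ as $p\to0$, so~\eqref{eq:w} holds for small $p$.

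Use the control $\nu_t=w(t)+\varepsilon Q_t$ with $\varepsilon>0$. With $Y_t=Z_t-\int_0^tw(s)\dd s$ we have
\[
Q_t=e^{-\varepsilon t}(q+Y_t)+\int_0^t\varepsilon e^{-\varepsilon(t-s)}(Y_t-Y_s)\dd s.
\]
By the law of large numbers and stationarity, for each $\tau>0$ there is $C_\tau$ such that $\|Y_t-Y_s\|\le\tau(t-s)+C_\tau$ whenever $s\le t$. Hence
\[
\sup_t\|\varepsilon Q_t\|\le\varepsilon(|q|+C_\tau)+\tau.
\]
So $\nu\in\cA$ and $\cD_T=O(T)$, and $\sup_t\|\nu_t-w(t)\|\to0$ as $\varepsilon\to0$. The function $g_0$ is continuous with at most linear growth, so $\sup_t|\E g_0(\nu_t)-g_0(w(t))|\to0$ as well. The mean of $b\bar\mu+g_0(w)$ equals the mean of $g(w)$. By~\eqref{eq:w}, $\limsup_TG_T/T^2<0$ for small $\varepsilon$. Now~\eqref{eq:key} gives $R_T/T\to+\infty$.
\end{proof}

\begin{proof}[Proof of iii)]
For controls bounded in $L^2$, both $Q$ and $S$ are locally bounded in $L^2$. So~\eqref{eq:raw} remains valid without (A3), and its last term vanishes.

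As in ii), take a bounded $1$-periodic $w$ with mean zero and $\int_0^1g(w(t))\dd t=-a<0$. For $A\ge1$ put $y=aA^{\delta'}/(4\phi)$ and
\[
Q_t=Q_t^\circ+y-\int_0^{At}w(s)\dd s,\qquad\nu_t=Q_t^\circ+Aw(At).
\]
We correct this path on $[0,1]$, as before, so that it starts at $q$. This does not affect $J$.

The process $Q-y$ is bounded in $L^2$ uniformly in $A$. By homogeneity and H\"older continuity of $g$,
\[
\big|g(\nu_t)-A^{\delta'}g(w(At))\big|\le2b_0|Q_t^\circ|^{\delta'}.
\]
Also $\E L(\nu_t)\le CA^{1+\delta}$ and $\E Q_t^2\le2y^2+C$. Hence~\eqref{eq:raw} gives
\[
J(q;\nu)\ge aA^{\delta'}y-2\phi y^2-CA^{1+\delta}=\frac{a^2}{8\phi}A^{2\delta'}-CA^{1+\delta}.
\]
Since $2\delta'>1+\delta$, the right-hand side tends to infinity with $A$.
\end{proof}

\end{document}
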